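# Local energy statistics from two replicas: a short proof of the local REM theorems for $p$-spin and short range spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bovier and Kurkova proved that the energy levels of $p$-spin and short range Ising spin glasses are locally Poissonian, as Bauke and Mertens had conjectured. We give a proof that estimates only pairs of energies. It applies at fixed energy to independent couplings of finite variance whose characteristic functions are $O(1/|s|)$, and at moderately growing energies to centred Gaussian couplings. The higher moments are replaced by a small shift of the disorder, which moves one level and leaves its neighbours almost fixed. We also prove the abstract theorem of Bovier and Kurkova in full. For Gaussian processes we use only its hypotheses on pairs, and for other processes we use a condensed form of their moment computation.

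## 1. Introduction.

Bauke and Mertens [BaMe] predicted that the spectrum of a disordered spin system, seen on the scale of its level spacing, looks like that of the random energy model (REM) [Der]. Take a Hamiltonian of variance one,
$$
Y_N(\sigma)=\sum_A a_AJ_A\sigma_A,\qquad \sigma_A=\prod_{x\in A}\sigma_x,\qquad \sigma_x=\pm1, \tag{1.1}
$$
with independent couplings $J_A$. The prediction is that the rescaled levels near an energy $E_N$ form a Poisson process, and that they belong to nearly uncorrelated configurations.

For number partitioning this was established in [BCP, BCMN1]. Bovier and Kurkova [BK] proved an abstract theorem, their Theorem 2.2, and verified its hypotheses, or those of its non-centred variant, in three cases:

1. the Gaussian $p$-spin models at $E_N=cN^\alpha$, with $\alpha<1/4$ for $p=1$ and $\alpha<1/2$ for $p\ge2$;
2. the $p$-spin models with sufficiently regular non-Gaussian couplings, at fixed energy;
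3. short range models with such couplings at fixed energy, and with Gaussian couplings for $\alpha<1/4$.

Sharp growth rates for number partitioning and the SK model were found in [BCMN2]. Randomly thinned spectra are studied in [BGK, CF].

The proofs known to us for the full spectrum compute every factorial moment. For each $\ell$, they count linearly dependent $\ell$-tuples of energies, bound the probabilities for nearly dependent tuples, and, for non-Gaussian couplings, prove an $\ell$-dimensional local limit theorem.

We obtain all three results without considering any $\ell>2$. Let $\delta_N$ be the level spacing and $b$ the covariance of $Y_N$. Adding $t\delta_Na_A\sigma_A$ to each $J_A$ hardly changes the law of the disorder. It moves the level of $\sigma$ by $t$ spacings, and that of $\tau$ by $t\,b(\sigma,\tau)$ spacings. A pair estimate shows that $b(\sigma,\tau)$ is small for all other levels nearby. So one level can be slid past the others, and this, with a variance bound, forces a Poisson limit. The pair estimate is itself one-dimensional, because the sum and the difference of two energies in (1.1) are independent.

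The closest earlier arguments are those of Biskup and Louidor [BL], Subag and Zeitouni [SZ], and especially Yakir and Zeitouni [YZ]. In other Gaussian problems, they perturb the field by an independent copy, so that all points move almost independently, and then apply Liggett's classification of invariant point processes [Li]. The idea of combining a small perturbation with decorrelation comes from these papers. Moving a single point deterministically makes the classification unnecessary. What we obtain instead is a case of Mecke's identity [Me], whose integer-valued form underlies Chen's method [Ch], and we integrate it directly.

Section 2 contains the Poisson criterion, its Gaussian form, and the abstract theorem of [BK]. Section 3 treats the models and uses only Theorems 2.1 and 2.2. No result of [BK] is assumed.

## 2. Abstract theorems.

Let $\Sigma_N$ be a finite set of cardinality $M=M_N$. Brackets $\langle\cdot\rangle$ denote the average over independent uniform elements of $\Sigma_N$. Let $\lambda$ be one half of Lebesgue measure on $\mathbb R$. For a random vector $X=(X_\sigma)_{\sigma\in\Sigma_N}$ and a bounded interval $I$, put
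$$
\xi_N=\sum_\sigma\delta_{X_\sigma},\qquad P_I(\sigma,\tau)=\mathbf 1_{\sigma\ne\tau}\,M^2\,\mathbb P(X_\sigma\in I,\ X_\tau\in I).
$$
Thus $\langle P_I\rangle=\mathbb E\,\xi_N(I)(\xi_N(I)-1)$.

Point processes converge weakly when their Laplace functionals $\mathbb Ee^{-\xi_N(f)}$ converge to that of the limit for all continuous $f\ge0$ of compact support [Ka, Theorem 16.16]. If the mean measures are locally bounded uniformly in $N$, uniform approximation shows that Lipschitz functions suffice, and so do step functions.

**Theorem 2.1:** *Let $b=b_N:\Sigma_N^2\to[-1,1]$ satisfy $b(\sigma,\sigma)=1$. Suppose that, for every bounded interval $I$,*

*(i) $\mathbb E\xi_N(I)\to\lambda(I)$ and $\limsup\langle P_I\rangle\le\lambda(I)^2$;*

*(ii) $\langle|b|P_I\rangle\to0$;*

*(iii) for each $t\in\mathbb R$,*
$$
\mathbb EF\big(X+t\,b(\sigma,\cdot)\big)=(1+o(1))\,\mathbb EF(X),
$$
*uniformly in $\sigma$ and in bounded measurable $F\ge0$ such that $F(x)=0$ when $x_\sigma\notin I$.*

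*Then $\xi_N$ converges weakly to the Poisson process of intensity $\lambda$. Consequently, $\sum_\sigma\delta_{|X_\sigma|}$ converges to the standard Poisson process on $\mathbb R_+$.*

**Proof:** Fix a Lipschitz function $f\ge0$ of compact support, and define a measure $\nu_N\le\mathbb E\xi_N$ by
$$
\nu_N(g)=\mathbb E\sum_\sigma g(X_\sigma)\exp\Big(-\sum_{\tau\ne\sigma}f(X_\tau)\Big).
$$

*Sliding one point.* Let $g\ge0$ be continuous, and let $f$ and $g$ vanish outside $[-R,R]$. Applying (iii) to each summand gives
$$
(1+o(1))\,\nu_N(g)=\mathbb E\sum_\sigma g(X_\sigma+t)\exp\Big(-\sum_{\tau\ne\sigma}f\big(X_\tau+t\,b(\sigma,\tau)\big)\Big).
$$
The right side differs from $\nu_N(g(\cdot+t))$ by at most $|t|\,\|g\|_\infty\operatorname{Lip}(f)\langle|b|P_I\rangle$, where $I=[-R-|t|,R+|t|]$. By (ii), every vague limit point of $\nu_N$ is therefore translation invariant, and so is a multiple of $\lambda$.

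*Finding the multiple.* Every subsequence has a further one along which $\nu_N\to\kappa\lambda$ and $\mathbb Ee^{-\xi_N(f)}\to z$, for some numbers $\kappa$ and $z$. If a bounded interval $I$ misses the support of $f$, then
$$
\nu_N(I)=\mathbb E\big[\xi_N(I)e^{-\xi_N(f)}\big].
$$
By (i), $\operatorname{Var}\xi_N(I)\le\lambda(I)+o(1)$, so Cauchy–Schwarz gives $|\kappa-z|\lambda(I)\le\lambda(I)^{1/2}$. Since $I$ may be arbitrarily long, $\kappa=z$. Hence, along the full sequence,
$$
\nu_N(g)=\lambda(g)\,\mathbb Ee^{-\xi_N(f)}+o(1). \tag{2.1}
$$

*Integrating.* Put $\psi_N(s)=\mathbb Ee^{-s\xi_N(f)}$. Use (2.1) with $sf$ in place of $f$ and with $g=fe^{-sf}$. This gives
$$
-\psi_N'(s)=\lambda(fe^{-sf})\,\psi_N(s)+o(1)
$$
for each $s\in[0,1]$, with an error bounded by $\mathbb E\xi_N(f)+\lambda(f)$. So the derivative of $\psi_N(s)\exp\lambda(1-e^{-sf})$ tends to zero boundedly. As $\psi_N(0)=1$, we get $\psi_N(1)\to\exp(-\lambda(1-e^{-f}))$, the Poisson Laplace functional. ♢

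Now let $Y_N$ be a process on $\Sigma_N$ with means $m(\sigma)$, variances one and covariance $b$. Write $\gamma$ for the standard normal density, and set
$$
\delta_N=\frac1{2M\langle\gamma(E_N-m(\sigma))\rangle},\qquad X_\sigma=\frac{Y_N(\sigma)-E_N}{\delta_N}. \tag{2.2}
$$
For a centred process, $\delta_N=\sqrt{\pi/2}\,e^{E_N^2/2}/M$. The local REM property consists of two assertions.

**(P)** The process $\sum_\sigma\delta_{|X_\sigma|}$ converges weakly to the standard Poisson process on $\mathbb R_+$.

**(O)** For every $\epsilon>0$ and bounded interval $I$, almost surely only finitely many $N$ admit $\sigma\ne\tau$ with $X_\sigma,X_\tau\in I$ and $|b(\sigma,\tau)|>\epsilon$.

The expected number of the pairs in (O) is
$$
\Delta_N(\epsilon,I)=\langle P_I\mathbf 1_{|b|>\epsilon}\rangle .
$$
By the Borel–Cantelli lemma, (O) holds if these numbers are summable in $N$.

**Theorem 2.2:** *Let $Y_N$ be centred and Gaussian. Suppose that $\delta_N(1+|E_N|)\to0$, that $\Delta_N(1/2,I)\to0$ for every bounded interval $I$, and that*
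$$
\big\langle e^{(1+E_N^2)|b|}\big\rangle\to1. \tag{2.3}
$$
*Then (P) holds.*

**Proof:** Tilting the law of $Y_N$ by $\exp(sY_N(\sigma)-s^2/2)$ translates it by $s\,b(\sigma,\cdot)$. This is the Cameron–Martin formula. For $s=t\delta_N$ and $X_\sigma\in I$, the tilting factor is uniformly $1+o(1)$, which proves (iii). Also,
$$
\mathbb E\xi_N(I)=\tfrac12\int_Ie^{-E_N\delta_Nx-\delta_N^2x^2/2}\,dx\to\lambda(I).
$$
If $|b|\le1/2$, the density of $(Y_N(\sigma),Y_N(\tau))$ at $(x,y)$ is at most
$$
\frac{e^{-u^2/(1+b)}}{2\pi\sqrt{1-b^2}}\le\gamma(u)^2e^{(1+u^2)|b|},\qquad u=\frac{x+y}2 .
$$
For $x,y\in E_N+\delta_NI$ we have $u^2=E_N^2+o(1)$. So these pairs satisfy $P_I\le(1+o(1))\lambda(I)^2w$, where $w=e^{(1+E_N^2)|b|}$. Since $|b|w\le2(w-1)$, conditions (i) and (ii) follow from (2.3) and $\Delta_N(1/2,I)\to0$. ♢

We turn to the abstract theorem of [BK]. Let $Y_N$ be centred, let $E_N=cN^\alpha$ with $0\le\alpha<1/2$, and let $M$ grow at least exponentially in $N$. Symmetries are factored out: for $\sigma\ne\tau$ we have $Y_N(\sigma)\ne Y_N(\tau)$ as random variables, and also $Y_N(\sigma)\ne-Y_N(\tau)$ if $c=0$.

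The rank of a tuple $(\sigma^1,\dots,\sigma^\ell)$ means the rank of its covariance matrix. Let $\mathcal R^\eta_\ell$ be the set of tuples with $|b(\sigma^i,\sigma^j)|\le N^{-\eta}$ for all $i<j$. For fixed $t_1,\dots,t_\ell>0$, put
$$
\pi_N(\sigma^1,\dots,\sigma^\ell)=\mathbb P\big(|X_{\sigma^i}|<t_i\text{ for all }i\big).
$$

**Assumptions A.** *There are $0<\eta_1\le\eta_2$ and a continuous function $\rho>0$ on $[\eta_1,\eta_2]$ such that the following hold for all $\ell$, all $t_i$, and large $N$. Constants may depend on $\ell$ and the $t_i$.*

*(i) For each $\eta\in[\eta_1,\eta_2]$, the fraction of tuples outside $\mathcal R_\ell^\eta$ is at most $\exp(-\mu(\eta)N^{\rho(\eta)})$, with $\mu(\eta)>0$.*

*(ii) For $r<\ell$, at most $M^re^{-dN}$ tuples of rank $r$ satisfy $Y_N(\sigma^i)\ne\pm Y_N(\sigma^j)$ for all $i<j$, with $d>0$.*

*(iii) Uniformly over tuples of rank $r\le\ell$, we have $\pi_N\le N^{O(1)}\delta_N^r$.*

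*(iv) Uniformly on $\mathcal R_\ell^{\eta_1}$, $\pi_N$ differs by $o(M^{-\ell})$ from its value for the centred Gaussian process with covariance $b$.*

**Theorem 2.3** ([BK, Theorem 2.2])**:** *Under Assumptions A, suppose that $2\alpha<\eta_2$, that $2\alpha<\rho(\eta_1)$, and that $2\alpha<\eta+\rho(\eta)$ for $\eta_1<\eta<\eta_2$. Then (P) and (O) hold. If $Y_N$ is Gaussian, the assumptions are needed only for $\ell=2$.*

**Remark:** For an arbitrary process, hypotheses on pairs cannot suffice. Let $U,V$ be independent and uniform on $[0,1]$. The points $U+kV$ modulo one, $1\le k\le M$, are pairwise independent, but by the three-distance theorem their gaps take at most three values. Their images under the normal quantile function are thus pairwise independent standard Gaussians for which (P) fails at $E_N=0$. For this reason, the non-Gaussian case below keeps the moment method of [BK]. The two preliminary estimates also condense theirs.

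**Proof:** The function $\eta+\rho(\eta)-2\alpha$ has a positive minimum on $[\eta_1,\eta_2]$. Take a grid $\eta_1=u_1<\dots<u_k=\eta_2$ of smaller mesh, and put $u_0=0$. Then $2\alpha-u_{j-1}<\rho(u_j)$ for all $j\geq1$. By A(i) for pairs, for every $K>0$,
$$
1\le\big\langle e^{KN^{2\alpha}|b|}\big\rangle\le e^{KN^{2\alpha-\eta_2}}+\sum_{j=1}^ke^{KN^{2\alpha-u_{j-1}}-\mu(u_j)N^{\rho(u_j)}}\longrightarrow1. \tag{2.4}
$$

Let $W=M^\ell\pi_N$ on tuples of distinct elements, and $W=0$ on the others. A tuple containing two opposite energies has $W=0$ for large $N$, because then $c\ne0$ and $\delta_N\to0$. Summing over ranks, A(i)–(iii) give
$$
\big\langle W\mathbf 1_{(\mathcal R_\ell^{\eta_1})^c}\big\rangle\le N^{O(1)}e^{\ell E_N^2/2}\Big(e^{-\mu(\eta_1)N^{\rho(\eta_1)}}+e^{-dN}\Big), \tag{2.5}
$$
which is summable in $N$. For $\ell=2$ and large $N$, with $t_1,t_2$ large enough, this bounds $\Delta_N(\epsilon,I)$. That proves (O). In the Gaussian case, Theorem 2.2 now gives (P).

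In general, put $q=\sum_{i<j}|b(\sigma^i,\sigma^j)|$. On $\mathcal R_\ell^{\eta_1}$ we have $q=o(1)$, and the covariance matrix has its eigenvalues in $[1-q,1+q]$. The Gaussian density formula and A(iv) give, uniformly on this set,
$$
W=t_1\cdots t_\ell\,e^{O(N^{2\alpha}q)+o(1)}+o(1).
$$
By Hölder's inequality, the average in (2.4) still tends to one with $q$ in place of $|b|$. Using $|e^x-1|\le e^{|x|}-1$, A(i) and (2.5), we get $\langle W\rangle\to t_1\cdots t_\ell$.

Let $u$ be a linear combination of indicators $\mathbf 1_{[0,t)}$ with $0\le u\le1$. By multilinearity,
$$
s_\ell:=\mathbb E\sum_{\sigma^1,\dots,\sigma^\ell\text{ distinct}}\ \prod_iu(|X_{\sigma^i}|)\longrightarrow\Big(\int u\Big)^\ell .
$$
By Bonferroni's inequalities, $\mathbb E\prod_\sigma(1-u(|X_\sigma|))$ lies between consecutive partial sums of $\sum_{\ell\ge0}(-1)^\ell s_\ell/\ell!$. It therefore tends to $e^{-\int u}$. Taking $u=1-e^{-f}$ proves (P). ♢

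**Remark:** The non-centred variant [BK, Theorem 2.3] follows in the same way. There $\alpha=0$, $\langle\gamma(c-m)\rangle$ has a positive limit, and A(iv), now with matching means, may fail on a fraction $e^{-N^\theta}$ of the tuples, with $\theta>0$. These tuples are negligible by A(iii). On the rest of $\mathcal R_\ell^{\eta_1}$ we have, uniformly, $W=\prod_i\big(2M\delta_Nt_i\gamma(c-m(\sigma^i))\big)+o(1)$. By (2.2), again $\langle W\rangle\to t_1\cdots t_\ell$.

## 3. Examples

All the models have the form (1.1), with $n=n(N)\ge N$ spins and with $A$ ranging over a family $\mathcal A_N$ of non-empty sets of sites. Their covariance is
$$
b(\sigma,\tau)=\sum_Aa_A^2\sigma_A\tau_A. \tag{3.1}
$$

**Assumption B.** *There is $D\ge1$ such that, for large $N$, all sites $x$ and all $A\in\mathcal A_N$,*
$$
\sum_Aa_A^2=1,\qquad\sum_{A\ni x}a_A^2\le\frac Dn,\qquad a_A^2\ge n^{-D}.
$$

In particular, $|\mathcal A_N|\le n^D$ and $\max_Aa_A^2\le D/n$.

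The sequence $E_N$ will be either identically zero or bounded away from zero, which includes every sequence $cN^\alpha$ with $\alpha\ge0$. We identify $\sigma$ and $\tau$ if $\sigma_A=\tau_A$ for all $A$. When $E_N\equiv0$, we also identify them if $\sigma_A=-\tau_A$ for all $A$. The set $\Sigma_N$ contains one representative of each class. The classes are cosets of a subgroup of $\{-1,1\}^n$, so a class function such as $|b|$ may be averaged over all configurations.

The second part of the next proposition uses the splitting of a pair familiar from second moment computations in number partitioning.

**Proposition 3.1:** *Let Assumption B hold, and let $b$ be given by (3.1).*

*(a) For $t>0$, $\langle\mathbf 1_{|b|\ge t}\rangle\le2e^{-nt^2/(2D^2)}$. In particular, $M\ge\frac12e^{n/(2D^2)}$.*

*(b) Let the couplings be independent, with densities bounded by $n^{O(1)}$. Let $X=(Y_N-E_N)/\delta_N$, for any scale with $M\delta_N\le e^{o(n)}$. Then $\sum_N\Delta_N(\epsilon,I)<\infty$ for all $\epsilon>0$ and bounded $I$.*

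**Proof:** As a function of the independent signs $\sigma_x\tau_x$, $b$ has mean zero and changes by at most $L=2D/n$ when one sign is flipped. The bounded differences inequality [McD] bounds the two-sided tail of such a function by $2\exp(-2t^2/(nL^2))$. This is the first claim of (a). The second follows at $t=1$, since the diagonal has mass $1/M$.

In (b), $\delta_N\to0$ by (a). Distinct classes with $|b|=1$ have opposite energies, and occur only when $E_N$ is bounded away from zero. They therefore have $P_I=0$ for large $N$. If $|b|<1$, the two sums
$$
S_\pm=\frac{Y_N(\sigma)\pm Y_N(\tau)}2=\sum_{A:\ \sigma_A=\pm\tau_A}a_AJ_A\sigma_A
$$
are non-empty and independent. If $g_\pm$ are their densities, then $(Y_N(\sigma),Y_N(\tau))$ has density
$$
\tfrac12\,g_+\Big(\frac{x+y}2\Big)\,g_-\Big(\frac{x-y}2\Big). \tag{3.2}
$$
Convolution does not increase the supremum of a density, and $|a_A|\ge n^{-D/2}$. So (3.2) is at most $n^{O(1)}$. By (a),
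$$
\Delta_N(\epsilon,I)\le n^{O(1)}(M\delta_N)^2e^{-n\epsilon^2/(2D^2)},
$$
which is summable. ♢

### 3.1. Gaussian couplings at growing energies.

Write $R=n^{-1}\sum_x\sigma_x\tau_x$ for the overlap.

**Theorem 3.2:** *Under Assumption B, let the $J_A$ be independent standard Gaussians. Then (P) and (O) hold if $E_N=o(n^{1/4})$. If $|b|\le C(R^2+1/n)$ for a constant $C>0$, they hold if $E_N=o(n^{1/2})$.*

**Proof:** We have $M\delta_N=e^{o(n)}$. Proposition 3.1 thus gives (O) and all hypotheses of Theorem 2.2 except (2.3).

Put $T=\sqrt n\,|b|$ in the first case and $T=n|b|/(4C)$ in the second. Then $\langle e^T\rangle$ is bounded in $N$. In the first case this follows from Proposition 3.1(a). In the second it follows from $T\le(nR^2+1)/4$ and the tail bound $2e^{-nt^2/2}$ for $|R|$. In both cases $(1+E_N^2)|b|=\theta_NT$ with $\theta_N\to0$, and Jensen's inequality gives $1\le\langle e^{\theta_NT}\rangle\le\langle e^T\rangle^{\theta_N}\to1$. ♢

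In the $p$-spin model, $n=N$ and $a_A=\binom Np^{-1/2}$ for $|A|=p$. Assumption B holds with $D=p$. The quantity $R^p$ is the average of $\prod_{j=1}^p\sigma_{i_j}\tau_{i_j}$ over all $(i_1,\dots,i_p)$, while $b$ is its average over distinct indices. A fraction at most $p^2/(2N)$ of the tuples has a repetition, so
$$
|b-R^p|\le p^2/N .
$$
Theorem 3.2 therefore applies for $E_N=o(N^{1/4})$ if $p=1$, and for $E_N=o(N^{1/2})$ if $p\ge2$. This contains [BK, Theorem 3.2].

### 3.2. General couplings at fixed energy.

**Theorem 3.3:** *Under Assumption B, let the $J_A$ be independent with variance one. Suppose that their laws belong to a finite family that does not depend on $N$, and that their characteristic functions satisfy $|\phi(s)|=O(1/|s|)$. Then (P) and (O) hold for $E_N\equiv c\in\mathbb R$, with $\delta_N$ given by (2.2).*

**Remark:** The couplings need not be centred, and the third moment assumed in [BK] is not needed.

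**Proof:** The functions $\sigma_A$ are orthonormal, so $\langle m^2\rangle=\sum_Aa_A^2(\mathbb EJ_A)^2$ is bounded. By Jensen's inequality, $\langle\gamma(c-m)\rangle$ is bounded away from zero. Thus $M\delta_N=O(1)$, and $\delta_N$ is exponentially small in $n$.

*Smoothing.* Put $h=n^{-10D}$, and replace $J_A$ by $J_A+h\zeta_A$, where the $\zeta_A$ are further independent variables with density $\frac12e^{-|x|}$. Since $\phi\in L^2$, $J_A$ has a density $g\in L^2$. Let $g_h$ be the new density. By Plancherel's theorem,
$$
2\pi\|g-g_h\|_2^2=\int|\phi(s)|^2\Big(\frac{h^2s^2}{1+h^2s^2}\Big)^2ds=O(h).
$$
Cauchy–Schwarz on $[-h^{-1/5},h^{-1/5}]$ and Chebyshev's inequality outside it give $\|g-g_h\|_1=O(h^{2/5})$. The law of the whole disorder thus changes by $O(n^Dh^{2/5})=O(n^{-3})$ in total variation. This is summable in $N$. It therefore suffices to prove (P) and the summability of $\Delta_N$ for the smoothed couplings, keeping the same $m$, $\delta_N$ and kernel (3.1).

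The new densities inherit from the noise the bounds
$$
g_h\le\frac1{2h},\qquad g_h(x+y)\le e^{|y|/h}g_h(x).
$$
The first bound and Proposition 3.1(b) give the summability of $\Delta_N$. Adding $t\delta_Na_A\sigma_A$ to each coupling replaces $X$ by $X+t\,b(\sigma,\cdot)$. By the second bound, it changes the logarithm of the joint density of the couplings by at most $|t|\delta_Nn^D/h=o(1)$. This proves condition (iii) of Theorem 2.1.

*A local limit theorem on the line.* Let $S$ be any subsum of (1.1), with smoothed couplings, whose weight $v=\sum a_A^2$ is at least $1/4$. We claim that its density differs from the normal density of mean $\mathbb ES$ and variance $v$ by $o(1)$ in supremum norm, uniformly in $\sigma$ and in the subsum.

The proof is the classical one by Fourier inversion. There is $\kappa>0$ such that $|\phi(s)|^2\le(1+\kappa s^2)^{-1}$ for all $s$ and all laws in the family. Near zero this follows from $|\phi(s)|^2=1-s^2+o(s^2)$, near infinity from the decay assumption, and in between from $|\phi|<1$. Smoothing only decreases $|\phi|$. Once $8a_A^2\le1$, Bernoulli's inequality gives $1+\kappa a_A^2s^2\ge(1+\kappa s^2/8)^{8a_A^2}$. Hence
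$$
|\mathbb Ee^{isS}|\le(1+\kappa s^2/8)^{-4v}\le(1+\kappa s^2/8)^{-1}.
$$
Along any sequence of such subsums, $\mathbb Ee^{is(S-\mathbb ES)}-e^{-vs^2/2}\to0$ for each $s$. Indeed, Lindeberg's theorem applies because $\max|a_A|\to0$ and the family of laws is finite, while the added noise has variance at most $2h^2$. Dominated convergence and Fourier inversion prove the claim.

*The two moments.* Put $\gamma_\sigma=\gamma(c-m(\sigma))$. The claim for the full sum gives
$$
\mathbb E\xi_N(I)=M\delta_N|I|\,\big(\langle\gamma_\sigma\rangle+o(1)\big)\to\lambda(I).
$$
If $|b|\le1/2$, the claim also applies to $S_\pm$, whose weights are $(1\pm b)/2$. So (3.2) is uniformly within $o(1)$ of the Gaussian density with means $m(\sigma),m(\tau)$, unit variances and correlation $b$. That density has a uniformly bounded derivative in $b\in[-1/2,1/2]$. Therefore these pairs satisfy
$$
P_I\le(M\delta_N|I|)^2\gamma_\sigma\gamma_\tau+O(|b|)+o(1).
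$$
The first term is bounded, and its average is exactly $\lambda(I)^2$. Since $\langle|b|\rangle\to0$ and $\Delta_N(1/2,I)\to0$, conditions (i) and (ii) of Theorem 2.1 follow. ♢

For the $p$-spin model with i.i.d. couplings of mean $a$, the normalisation has an explicit limit. Put $H_k=k!\,N^{-k/2}\sum_{|A|=k}\sigma_A$. Multiplying out gives
$$
H_{k+1}=H_1H_k-k\Big(1-\frac{k-1}N\Big)H_{k-1}.
$$
In the limit this is the recursion of the monic Hermite polynomials $\mathrm{He}_k$. For uniform $\sigma$, $H_1$ converges in law to a standard Gaussian $G$. So $m$ converges in law to $a\,\mathrm{He}_p(G)/\sqrt{p!}$, and
$$
\delta_N\sim\frac{\sqrt{\pi/2}}{MK_p},\qquad K_p=\mathbb E\exp\Big(-\tfrac12\big(c-a\,\mathrm{He}_p(G)/\sqrt{p!}\,\big)^2\Big).
$$
An asymptotically equivalent scale leaves (P) unchanged, so we obtain [BK, Theorem 3.4]. The polynomial $Q_p$ printed in [BK, (3.14)] has to be read as $\mathrm{He}_p/\sqrt{p!}$, in agreement with $\langle m^2\rangle=a^2$.

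### 3.3. Short range spin glasses.

Let the sites form the $d$-dimensional torus of side $N$, so that $n=N^d$, and let $a_A=-N^{-d/2}r_A$. The constants $r_A$ are translation invariant, independent of $N$, and normalised by $\sum_Ar_A^2=N^d$. They vanish unless $A$ is non-empty and fits in a cube of fixed side $k$. The family $\mathcal A_N$ consists of the sets with $r_A\neq0$. The couplings are independent with variance one, and the law of $J_A$ depends only on the translation class of $A$.

**Theorem 3.4:** *In this model, (P) and (O) hold at every fixed energy if the characteristic functions of the couplings are $O(1/|s|)$. For standard Gaussian couplings, they hold at $E_N=cN^\alpha$ for all $c\in\mathbb R$ and $0\le\alpha<d/4$.*

**Proof:** There are finitely many translation classes, so there are finitely many laws, and $\min_Aa_A^2$ is of order $1/n$. By translation invariance,
$$
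\sum_{A\ni x}a_A^2=\frac1n\sum_A|A|\,a_A^2\le\frac{k^d}n .
$$
Assumption B holds, and Theorems 3.2 and 3.3 apply. ♢

This contains [BK, Theorem 3.7].
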